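\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{\scshape Proposition}
\newtheorem{theorem}{\scshape Theorem}
\newtheorem{lemma}{\scshape Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{\scshape Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LRV}{\operatorname{LRV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\VL}{V_h^{\mathrm{LALP}}}
\newcommand{\VG}[1]{V_h^{\mathrm{GMM}(#1)}}
\newcommand{\eps}{\varepsilon}

\title{How Much Can Overidentification Gain?\\
Sharp Bounds for Local Projections\\ in Stable Homoskedastic VARs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.88\textwidth}
\small
\noindent\textsc{Abstract.}\quad
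Guo, Wang, and Xu (2026) estimate a lag-augmented local projection (LP) by GMM, with further lags as excluded instruments. They compute the efficiency gain for AR(1) data, where the variance at horizon $h$ falls by a factor of at most $h$. We determine the largest gain in fixed-horizon asymptotic variance over all stable VARs with conditionally homoskedastic martingale-difference shocks. With one augmenting lag and one excluded lag, the supremum of the OLS-to-GMM variance ratio is exactly $1/\sin^2(\pi/(h+1))\sim h^2/\pi^2$. A cyclical AR(2) tuned to the horizon approaches it. With a fixed number $r\ge2$ of excluded lags the supremum has order $h^{4r-4}$, and with arbitrarily many it equals $\binom{2h-2}{h-1}$. In systems of fixed size with at least two variables and a large enough lag order, bounding the roots by $\rho$ replaces $h$ with $\min\{h,1/(1-\rho)\}$ in the polynomial orders. In univariate models, the share of variance removed is at most the population $R^2$ of the LP. For i.i.d.\ shocks, the first constant also gives the exact worst-case standardized bias under moving-average misspecification of order $T^{-1/2}$.
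\end{minipage}
\end{center}

\section{Introduction}

Macroeconomists commonly measure the dynamic effect of a shock by a local projection (LP), a regression of a future outcome on current and lagged data (Jord\`a, 2005). With one more lag than the model requires, LP inference is robust to persistence (Montiel Olea and Plagborg-M\o ller, 2021) and to local misspecification (Montiel Olea, Plagborg-M\o ller, Qian, and Wolf, 2024). The cost is a large variance.

Guo, Wang, and Xu (2026), henceforth GWX, reduce this variance by using still deeper lags as instruments in optimally weighted GMM. For a VAR($d$) they recommend $d+1$ lags as regressors and $d+2$ as instruments. They characterize when the gain is strict, and they evaluate its size in the scalar AR(1). Their best case is the random walk, where the variance at horizon $h$ falls from $h$ to $2-1/h$ with one excluded lag and to $1$ with all lags. This leaves open how large the gain can be in other VARs, and what limits it.

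We answer these questions for stable VARs of any dimension and order with conditionally homoskedastic martingale-difference shocks. Define the \emph{gain} as the ratio of the OLS asymptotic variance to the GMM asymptotic variance. With $d+1$ lags as regressors, its supremum over all such models is
\[
\begin{array}{cl}
1/\sin^2\bigl(\pi/(h+1)\bigr) & \text{with one excluded lag (Theorem~\ref{thm:one}),}\\[3pt]
\text{of order } h^{4r-4} & \text{with a fixed number $r\ge2$ of excluded lags (Theorem~\ref{thm:r}),}\\[3pt]
\binom{2h-2}{h-1} & \text{with arbitrarily many excluded lags (Theorem~\ref{thm:all}).}
\end{array}
\]
The recommended estimator can thus gain a factor quadratic in the horizon, and no VAR in the class does better than an explicit AR(2) with a hump-shaped response. At $h=36$ the ceiling is $139$, against $18.3$ for the random walk. The exponents $2,4,8,12,\dots$ for $r=1,2,3,4,\dots$ also exceed, from $r=3$ on, the value $2r$ suggested by counting instruments.

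We then describe which models admit large gains. The gain is bounded by a power of the half-life of the forecast error variance, and this yields its sharp order jointly in the horizon and the largest root. In a univariate model, GMM cannot remove a larger share of the variance than the $R^2$ of the LP, so the benefit vanishes at long horizons. That conclusion fails with two variables.

All results concern asymptotic variances as $T\to\infty$ with the model and the horizon held fixed. The extremal models depend on the horizon, and we make no finite-sample claims. Some restriction on conditional heteroskedasticity is necessary, since without one the gain is unbounded at $h=1$ (Remark~\ref{rem:het}).

\textbf{Literature}.
The estimator is due to GWX, as is the observation that the effective excluded instrument is the residual of a reverse regression. Efficient use of lagged instruments under moving-average errors goes back to Hayashi and Sims (1983) and Hansen (1985); see also Hansen and Singleton (1996) and West, Wong, and Anatolyev (2009). That literature finds the optimal instrument for a given process and compares variances in particular designs. We maximize the gain over processes, and we know of no earlier sharp bound of this kind for LPs.

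The constant $\cos(\pi/(n+1))$ is Fej\'er's (1915) bound for the first coefficient of a nonnegative trigonometric polynomial. In time series it is the largest first autocorrelation of an MA($n-1$) (Davies, Pate, and Frost, 1974). Here the instrument passes through a model-dependent filter, so we need the operator version of Haagerup and de la Harpe (1992). That forward and backward innovations are linked by an all-pass filter is classical (see Lindquist and Picci, 2015). The proof of Theorem~\ref{thm:r} borrows two ideas from filter theory: all-pass filters delay energy, and a polynomial filter can be made maximally flat (Butterworth, 1930).

Montiel Olea et al.\ (2024) show that the worst-case bias of the VAR estimator is determined by its variance advantage over LP. Section~\ref{sec:local} applies their argument to GMM, and Theorem~\ref{thm:one} then makes the resulting bound independent of the model.

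\textbf{Outline}.
Section~\ref{sec:model} defines the gain and gives a variance formula. Section~\ref{sec:ar2} presents the AR(2) example. Section~\ref{sec:bounds} states the bounds, and Section~\ref{sec:local} treats local misspecification. Proofs are in the appendices.

\textbf{Notation}.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\LRV$ for long-run variance, and $\int$ for the average over the unit circle $|z|=1$. For scalar or row-valued $F(z)=\sum_jF_jz^j$, set $\|F\|^2=\int|F|^2=\sum_j|F_j|^2$, with inner product $\langle\cdot,\cdot\rangle$. The projection $\Pi_n$ keeps the terms of a power series of degree less than $n$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

\section{The gain from overidentification}
\label{sec:model}

\subsection{Model and target parameter}

Let $y_t\in\mathbb R^K$ follow
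\[
A(L)y_t=u_t,\qquad A(L)=I_K-A_1L-\dots-A_dL^d,\qquad d\ge1 .
\]
By the \emph{roots} of the model we mean the eigenvalues of its companion matrix $\mathbf A$.

\begin{assumption}\label{ass}
All roots have modulus below one, and $y_t$ is the stationary solution. The sequence $u_t$ is a stationary martingale difference with $\E[u_tu_t'\mid\mathcal F_{t-1}]=\Sigma\succ0$.
\end{assumption}

Let $Y_{t,p}=(y_t',\dots,y_{t-p+1}')'$, $\eps_t=\Sigma^{-1/2}u_t$, and $A(z)^{-1}=\sum_\ell\Psi_\ell z^\ell$. For $p\ge d$ and $h\ge1$, the LP is
\[
y_{1,t+h}=(\beta_h',\eta_{h,p}')Y_{t,p}+e_{t,h},\qquad
e_{t,h}=P(L)\eps_{t+h},\qquad P(z)=\sum_{\ell<h}P_\ell z^\ell ,
\]
where $P_\ell$ is the first row of $\Psi_\ell\Sigma^{1/2}$. The target $\beta_h\in\mathbb R^K$ is the reduced-form response of $y_1$.

The GMM($p,q$) estimator of GWX uses $Y_{t,q}$ as instruments. Under their mixing and moment conditions its asymptotic variance is
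\begin{equation}\label{eq:V}
\VG{p,q}=J_p\bigl(\Sigma_{p,q}\Omega_{q,h}^{-1}\Sigma_{p,q}'\bigr)^{-1}J_p',
\end{equation}
where $\Sigma_{p,q}=\E[Y_{t,p}Y_{t,q}']$, $\Omega_{q,h}=\LRV(Y_{t,q}e_{t,h})$, and $J_p=[I_K,0,\dots,0]$. We take \eqref{eq:V} as the object of study. Throughout,
\[
p=d+s,\qquad q=p+r,\qquad s,r\ge1,
\]
so there are $s$ augmenting lags and $r$ excluded lags. GWX recommend $s=r=1$. The benchmark is OLS with the same regressors, the lag-augmented LP (LALP), with variance $\VL=\VG{p,p}$. The gain is
\[
G_h(s,r)=\max_{\nu\ne0}\ \frac{\nu'\VL\nu}{\nu'\VG{p,q}\nu}\ \ge1 .
\]

\subsection{A variance formula}

\begin{proposition}\label{prop:rep}
Under Assumption~\ref{ass} there is a real rational $K\times K$ matrix $U(z)$, with no poles in $|z|\le1$ and unitary on $|z|=1$, with the following property. If $b=\nu'\Sigma^{-1/2}$ has $|b|=1$, then
\begin{equation}\label{eq:rep}
\nu'\VL\nu=\|P\|^2,\qquad
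\nu'\VG{p,q}\nu=\min_w\int\bigl|b+z^sw(z)U(z)\bigr|^2\,|P(z)|^2 ,
\end{equation}
where $w$ ranges over real $1\times K$ polynomials of degree less than $r$. If $K=1$, then $U(z)=z^dA(1/z)/A(z)$. If $A(z)$ and $\Sigma$ are diagonal, then $U$ is diagonal with entries of this form.
\end{proposition}

GMM therefore chooses a filter $b+z^swU$ that is small at the frequencies where the LP error has most of its variance. When $K=1$ the variances do not depend on $\Sigma$, and we set $\Sigma=1$.

\section{Illustration with AR(2) data}
\label{sec:ar2}

Fix $h$, let $\omega=\pi/(h+1)$, and consider the damped cycle
\begin{equation}\label{eq:ar2}
y_t=2\rho\cos(\omega)\,y_{t-1}-\rho^2y_{t-2}+u_t,\qquad 0<\rho<1,
\end{equation}
with i.i.d.\ shocks. Its response at lag $\ell$ is $\rho^\ell\sin((\ell+1)\omega)/\sin\omega$, which first returns to zero at $\ell=h$.

\begin{proposition}\label{prop:ar2}
In model \eqref{eq:ar2}, as $\rho\uparrow1$,
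\[
\VL\to\frac{h+1}{2\sin^2\omega},\qquad
\VG{3,4}\to\frac{h+1}{2},\qquad
\VG{3,5}\to2-\frac{2}{h+1}.
\]
\end{proposition}

Table~\ref{tab} compares these limits with the random walk. In the cycle, one excluded lag removes two powers of $h$ from the variance, and a second removes the third.

\begin{table}[ht]
\centering
\caption{Limiting asymptotic variances and gains for $s=1$ and $h\ge2$.}
\label{tab}
\medskip
\begin{tabular}{l|c|c}
\hline\hline
 & Random walk & Cycle \eqref{eq:ar2}\\
\hline
LALP & $h$ & $(h+1)/(2\sin^2\omega)\sim h^3/(2\pi^2)$\\
One excluded lag & $2-1/h$ & $(h+1)/2$\\
Two excluded lags & $2-2/(2h-1)$ & $2-2/(h+1)$\\
\hline
$G_{12}(1,1)$ & $6.3$ & $17.5$\\
$G_{36}(1,1)$ & $18.3$ & $139.0$\\
\hline\hline
\end{tabular}
\par\smallskip
{\footnotesize\emph{Note:} The random-walk column follows from Proposition 2 of GWX.}
\end{table}

\section{Sharp bounds}
\label{sec:bounds}

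\subsection{One excluded lag}

\begin{theorem}\label{thm:one}
Let $h,s\ge1$ and $n=\lceil h/s\rceil$. The supremum of the gain over all $K$, all $d$, and all models satisfying Assumption~\ref{ass} is
\[
\sup G_h(s,1)=\frac{1}{\sin^2\bigl(\pi/(n+1)\bigr)} .
\]
It is approached by scalar AR($2s$) models, and for $s=1$ by \eqref{eq:ar2}.
\end{theorem}

For the recommended estimator, the upper bound says that
\[
\VG{d+1,d+2}\succeq\sin^2\Bigl(\frac{\pi}{h+1}\Bigr)\VL .
\]
One excluded lag supplies $K$ overidentifying restrictions, yet the ceiling does not depend on $K$.

The theorem also measures the cost of further augmentation. GWX show that $s$ augmenting lags protect against their local VARMA errors of order $T^{-\zeta}$ when $\zeta>1/(2s+2)$. The best possible gain is then about $h^2/(\pi s)^2$ when $h/s$ is large, and there is no gain once $s\ge h$.

\subsection{More instruments}

Define the half-life of the forecast error variance and the exponent
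\[
H=\min\bigl\{n\ge1:\Var(e_{t,n})\ge\tfrac12\Var(e_{t,h})\bigr\},\qquad
\gamma_r=\max\{2,\,4r-4\}.
\]

\begin{theorem}\label{thm:r}
Let $r,s\ge1$.

\textup{(i)} There is a constant $C_r$, depending only on $r$, such that under Assumption~\ref{ass}
\[
G_h(s,r)\le C_r\,H^{\gamma_r}\le C_r\,h^{\gamma_r}.
\]
If all roots have modulus at most $\rho<1$, then also $H\le Kd\,\lceil\log(2Kd)/(1-\rho)\rceil$.

\textup{(ii)} Fix $K\ge2$ and $d\ge s\gamma_r/2+1$. Over the $K$-variable VAR($d$) models that satisfy Assumption~\ref{ass} and have all roots of modulus at most $\rho$,
\[
\sup G_h(s,r)\asymp\min\Bigl\{h,\frac1{1-\rho}\Bigr\}^{\gamma_r}
\]
for all $h\ge1$ and $\rho\in(0,1)$, with constants depending only on $(K,d,r,s)$. Gaussian models attain this order.
\end{theorem}

The exponent has a simple origin. When $|P|^2$ is concentrated within about $1/h$ of frequency zero, a filter with a zero of order $m$ at $z=1$ gains a factor $h^{2m}$. If $U$ is constant, as it is in the limit in both columns of Table~\ref{tab}, the $r$ coefficients of $w$ give $m=r$. However, $|w|^2-1$ can vanish to order $2r-2$. The instrument weights can thus be spent entirely on matching the modulus, provided the model's own filter $U$ supplies the phase. We construct an autoregression that does so. By part (i), no other choice of $U$ does better.

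\subsection{All lags}

\begin{theorem}\label{thm:all}
Let Assumption~\ref{ass} hold and $h\ge1$.

\textup{(i)} For all $s,r\ge1$, $G_h(s,r)\le\binom{2h-2}{h-1}$. For $s=1$ this is the supremum over $r$ and over scalar autoregressions of all orders.

\textup{(ii)} If $K=1$, then $G_h(s,r)\le h^{2d-1}$ for all $s,r\ge1$. Conversely, for each $d$ there is $c_d>0$ such that, for every $h$, some sequence of stable AR($d$) models has
\[
\lim\VL\ge c_dh^{2d-1},\qquad \lim\VG{d+1,2d+1}\le2 .
\]
\end{theorem}

The case $d=1$ of part (ii) is the random-walk comparison of GWX.

\subsection{Univariate and multivariate models}

Let $R_h^2=1-\Var(e_{t,h})/\Var(y_{1,t})$ be the population $R^2$ of the LP.

\begin{proposition}\label{prop:R2}
Let Assumption~\ref{ass} hold.

\textup{(i)} If $K=1$, then $\VG{p,q}\ge(1-R_h^2)\,\VL$ for all $s,r\ge1$.

\textup{(ii)} Suppose $K=2$, $\Sigma=I_2$, and $A(z)=\operatorname{diag}(a(z),1)$. For $r=1$ and $\nu=(0,1)'$,
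\[
\lim_{h\to\infty}\frac{\nu'\VL\nu}{\nu'\VG{p,q}\nu}
=\frac{1}{1-\operatorname{Corr}(y_{1,t},y_{1,t-p})^2}.
\]
\end{proposition}

Part (i) is nearly sharp. By Proposition 2(ii) of GWX, using all lags in an AR(1) removes a share of at least $(1-1/h)R_h^2$ of the variance.

Part (ii) concerns the response of a persistent variable to the innovation in a transitory one. Here the gain survives although $R_h^2\to0$. For $s=1$, the limit is $25.4$ when $a(z)=1-0.99z$ and $d=1$. It is $12.3$ when $a(z)=(1-0.9z)^2$ and $d=2$. The true response is zero in these examples, but at each horizon \eqref{eq:V} is continuous in the VAR coefficients, so nearby models have similar gains.

\begin{remark}[Conditional heteroskedasticity]\label{rem:het}
Suppose that homoskedasticity is weakened to $\underline\kappa\Sigma\preceq\E[u_tu_t'\mid\mathcal F_{t-1}]\preceq\overline\kappa\Sigma$, with $\Sigma=\E[u_tu_t']$ and $\underline\kappa>0$. Then every upper bound on the gain above holds after multiplication by $\overline\kappa/\underline\kappa$. Without such a restriction, $G_1(1,1)$ is unbounded over bounded, geometrically mixing martingale-difference shocks. Both claims are proved in Appendix~\ref{app:rep}.
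\end{remark}

\section{Worst-case bias under local misspecification}
\label{sec:local}

Following Montiel Olea et al.\ (2024), suppose the data are the stationary solution of
\begin{equation}\label{eq:local}
A(L)y_t^{(T)}=\Sigma^{1/2}\bigl(I_K+T^{-1/2}\Theta(L)\bigr)\eps_t,\qquad
\sum_{j\ge1}\|\Theta_j\|_F^2\le M^2,
\end{equation}
where $\Theta(L)=\sum_{j\ge1}\Theta_jL^j$ is a fixed polynomial of any degree. The true response is
\[
\beta_{h,T}'=\beta_h'+T^{-1/2}\sum_{\ell<h}P_\ell\Theta_{h-\ell}\Sigma^{-1/2}.
\]
Let the GMM weight matrix be built from LALP residuals with the Bartlett kernel and a bandwidth that diverges and is $o(T^{1/2})$.

\begin{proposition}\label{prop:bias}
Let the VAR be stable and let $\eps_t$ be i.i.d.\ $(0,I_K)$ with finite moments of all orders. Fix $h,s,r\ge1$. Under \eqref{eq:local}, the GMM $t$-statistic for $\nu'\beta_{h,T}$ converges in distribution to $N(\mu,1)$, where
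\[
\sup_{\nu\ne0,\ \Theta}|\mu|=M\sqrt{G_h(s,r)-1}.
\]
For $r=1$, the supremum of $|\mu|$ over all such VARs as well is $M\cot\bigl(\pi/(\lceil h/s\rceil+1)\bigr)$.
\end{proposition}

For example, with $s=r=1$, $h=4$, and $M=1$, the infimum of the limiting coverage of a nominal 90\% interval is about $0.60$. The proof shows that $\mu$ depends only on the $\Theta_j$ with $j>s$. This agrees with Theorem 2 of GWX, whose rate condition makes the moving-average coefficients beyond lag $s$ of smaller order than $T^{-1/2}$.

\section{Conclusion}

In stable homoskedastic VARs, overidentifying a lag-augmented LP can reduce its asymptotic variance by much more than the AR(1) suggests. With one augmenting lag, the largest gain is now known exactly for one excluded lag and for all lags, and up to constants for any fixed number of them. We have not determined the constants in Theorem~\ref{thm:r}, or how large a sample is needed for these gains to appear.

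\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Butterworth, S. (1930): ``On the Theory of Filter Amplifiers,'' \emph{Experimental Wireless and the Wireless Engineer}, 7, 536--541.
\item Davies, N., M. B. Pate, and M. G. Frost (1974): ``Maximum Autocorrelations for Moving Average Processes,'' \emph{Biometrika}, 61, 199--200.
\item de Jong, R. M., and J. Davidson (2000): ``Consistency of Kernel Estimators of Heteroscedastic and Autocorrelated Covariance Matrices,'' \emph{Econometrica}, 68, 407--423.
\item Fej\'er, L. (1915): ``\"Uber trigonometrische Polynome,'' \emph{Journal f\"ur die reine und angewandte Mathematik}, 146, 53--82.
\item Guo, J., E. Wang, and K.-L. Xu (2026): ``Intentionally Overidentifying Local Projections,'' arXiv:2610.13269.
\item Haagerup, U., and P. de la Harpe (1992): ``The Numerical Radius of a Nilpotent Operator on a Hilbert Space,'' \emph{Proceedings of the American Mathematical Society}, 115, 371--379.
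\item Hansen, L. P. (1985): ``A Method for Calculating Bounds on the Asymptotic Covariance Matrices of Generalized Method of Moments Estimators,'' \emph{Journal of Econometrics}, 30, 203--238.
\item Hansen, L. P., and K. J. Singleton (1996): ``Efficient Estimation of Linear Asset-Pricing Models with Moving Average Errors,'' \emph{Journal of Business \& Economic Statistics}, 14, 53--68.
\item Hayashi, F., and C. Sims (1983): ``Nearly Efficient Estimation of Time Series Models with Predetermined, but Not Exogenous, Instruments,'' \emph{Econometrica}, 51, 783--798.
\item Jord\`a, \`O. (2005): ``Estimation and Inference of Impulse Responses by Local Projections,'' \emph{American Economic Review}, 95, 161--182.
\item Lindquist, A., and G. Picci (2015): \emph{Linear Stochastic Systems}, Springer.
\item Montiel Olea, J. L., and M. Plagborg-M\o ller (2021): ``Local Projection Inference Is Simpler and More Robust Than You Think,'' \emph{Econometrica}, 89, 1789--1823.
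\item Montiel Olea, J. L., M. Plagborg-M\o ller, E. Qian, and C. K. Wolf (2024): ``Double Robustness of Local Projections and Some Unpleasant VARithmetic,'' arXiv:2405.09509.
\item West, K. D., K. Wong, and S. Anatolyev (2009): ``Instrumental Variables Estimation of Heteroskedastic Linear Models Using All Lags of Instruments,'' \emph{Econometric Reviews}, 28, 441--467.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{The variance formula}
\label{app:rep}

\subsection{Proof of Proposition~\ref{prop:rep}}

\emph{Step 1: long-run variances.}
Let $x_t=C(L)\eps_t$ be a scalar linear combination of the entries of $Y_{t,q}$. Collect the terms of $\sum_{t=1}^Tx_te_{t,h}$ by the date of the shock in $e_{t,h}$. Up to end terms bounded in $L^2$, the sum equals $\sum_{t=1}^Tm_t$, where
\begin{equation}\label{eq:mart}
m_t=\Bigl(\sum_{\ell<h}x_{t-h+\ell}P_\ell\Bigr)\eps_t .
\end{equation}
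The row in parentheses is $\mathcal F_{t-1}$-measurable, so $m_t$ is a martingale difference. By homoskedasticity, and because $|P(1/z)|=|P(z)|$ on the circle,
\[
\LRV(x_te_{t,h})=\E m_t^2=\E\Bigl|\sum_{\ell<h}x_{t-h+\ell}P_\ell\Bigr|^2=\int|C|^2|P|^2 .
\]
The spectral density of $y_t$ is positive definite. Hence $\Var(Y_{t,q})\succ0$, and the display gives $\Omega_{q,h}\succ0$.

\emph{Step 2: admissible instruments.}
The minimum of $\alpha'\Omega_{q,h}\alpha$ subject to $\Sigma_{p,q}\alpha=J_p'\nu$ is $\nu'\VG{p,q}\nu$. This variance is therefore the smallest $\LRV(x_te_{t,h})$ over $x_t=\alpha'Y_{t,q}$ with $\E[Y_{t,p}x_t]=J_p'\nu$. Since $p\ge d+1$, the variable $b\eps_t=\nu'\Sigma^{-1}u_t$ lies in the span of $Y_{t,p}$, and it satisfies the constraint. The admissible $x_t$ are thus $b\eps_t$ plus an element of $\mathcal S$, the orthogonal complement of the span of $Y_{t,p}$ in the span of $Y_{t,q}$. Taking $q=p$ gives $\nu'\VL\nu=\|P\|^2$.

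\emph{Step 3: backward innovations.}
Let $v_t$ be the residual from projecting $y_{t-d}$ on $Y_{t,d}$, standardized to have variance $I_K$. Every later observation is a linear function of $Y_{t,d}$ and future shocks. Hence
\begin{equation}\label{eq:back}
\E[v_ty_{t+j}']=0\qquad\text{for all }j\ge1-d .
\end{equation}
For $k\ge1$, $v_{t+k}$ is a linear function of these $y_{t+j}$, so $v_t$ is white noise. Write $v_t=U(L)\eps_t$. Then $U$ is a matrix polynomial times $A(z)^{-1}\Sigma^{1/2}$, so it has no poles in $|z|\le1$. Whiteness means that $U$ is unitary on the circle.

The $rK$ entries of $v_{t-s},\dots,v_{t-s-r+1}$ are orthonormal and lie in the span of $Y_{t,q}$. By \eqref{eq:back} they are orthogonal to $Y_{t,p}$, so they form a basis of $\mathcal S$. The admissible filters are therefore $C=b+z^swU$, which proves \eqref{eq:rep}.

If $K=1$, autocovariances are symmetric, so the backward regression has the same coefficients and residual variance as the forward one. This gives $U(z)=z^dA(1/z)/A(z)$. In a diagonal model the components are uncorrelated at all leads and lags, and the same argument applies to each. \qed

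\subsection{Roots approaching the unit circle}

\begin{lemma}\label{lem:limit}
Let $a$ be a real polynomial of degree $d$ with $a(0)=1$ and all zeros on the unit circle, and let $Q=\Pi_h(1/a)$. In the scalar model $A(z)=a(\rho z)$, as $\rho\uparrow1$,
\[
\VL\to\|Q\|^2,\qquad \VG{p,q}\to\min_{\deg w<r}\|(1+z^sw)Q\|^2 .
\]
\end{lemma}

\begin{proof}
Here $P(z)=Q(\rho z)\to Q(z)$ uniformly on the circle. Let $\kappa=\pm1$ be the leading coefficient of $a$. Then $U(0)=\kappa\rho^d$, so $\|U-\kappa\|^2=2(1-\rho^d)\to0$. By \eqref{eq:rep}, the GMM variance is the squared distance from $P$ to the span of $z^{s+k}UP$, $0\le k<r$. These vectors converge in $L^2$ to the linearly independent vectors $\kappa z^{s+k}Q$, so the distance converges.
\end{proof}

\subsection{Proof of the claims in Remark~\ref{rem:het}}

Steps 2 and 3 use homoskedasticity only through Step 1. Under the weaker condition, \eqref{eq:mart} places $\E m_t^2$ between $\underline\kappa$ and $\overline\kappa$ times $\int|C|^2|P|^2$. This proves the first claim.

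For the second, fix $\delta\in(0,1/2)$ and let $u_t\in\{-1,0,1\}$. Given the past, $u_t$ takes each of the values $\pm1$ with probability $1/4$ if $u_{t-1}=u_{t-3}$, and with probability $\delta/2$ otherwise. All transition probabilities are positive, so the stationary version is a geometrically mixing martingale difference.

Take $y_t=u_t$ and $d=h=s=r=1$. Up to a common scale, OLS uses the instrument $u_t$, and $u_t-u_{t-2}$ is admissible for GMM. We have $\E[u_{t+1}^2(u_t-u_{t-2})^2]\le4\delta$. From any state the path $0,0,0,1,0,1,1$ has probability at least $2^{-10}$, so $\E[u_{t+1}^2u_t^2]\ge2^{-10}$. Hence $G_1(1,1)\ge2^{-12}/\delta$. \qed

\section{Proofs of Proposition~\ref{prop:ar2} and Theorem~\ref{thm:one}}

\subsection{Proof of Proposition~\ref{prop:ar2}}

Apply Lemma~\ref{lem:limit} to $a(z)=1-2z\cos\omega+z^2$. The coefficients of $1/a$ are $\psi_\ell=\sin((\ell+1)\omega)/\sin\omega$, so $\|Q\|^2=(h+1)/(2\sin^2\omega)$. They satisfy $\psi_{\ell-1}+\psi_{\ell+1}=2\psi_\ell\cos\omega$, with $\psi_{-1}=\psi_h=0$ and $\psi_{h-1}=1$. It follows that
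\[
\langle zQ,Q\rangle=\|Q\|^2\cos\omega,\qquad aQ=1+z^{h+1}.
\]
For $r=1$ the limit is therefore $\|Q\|^2\sin^2\omega=(h+1)/2$.

For $r=2$ the limit is the squared distance from $1+z^{h+1}$ to the span of $zQ$ and $z^2Q$. Its inner products with these two vectors are $0$ and $1$. The component of $z^2Q$ orthogonal to $zQ$ has squared norm $(h+1)/2$. The squared distance is thus $2-2/(h+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

We use the inequality of Haagerup and de la Harpe (1992): if an operator $N$ on a Hilbert space has $\|N\|\le1$ and $N^n=0$, then
\[
|\langle NF,F\rangle|\le\cos\bigl(\pi/(n+1)\bigr)\,\|F\|^2\qquad\text{for all }F.
\]
Put $\omega=\pi/(n+1)$.

\emph{Upper bound.}
For $r=1$, $w$ in \eqref{eq:rep} is a constant row. Write $w=c\theta$ with $c\ge0$ and $|\theta|=1$, and let $\phi=\theta Ub'$. This scalar function is analytic on the closed disc, and $|\phi|\le1$ on the circle. Since $U$ is unitary,
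\[
\int|b+z^swU|^2|P|^2=(1+c^2)\|P\|^2+2c\re\langle z^s\phi P,P\rangle .
\]
On the space of complex row polynomials of degree less than $h$, define $NF=\Pi_h(z^s\phi F)$. Then $\|N\|\le1$. Because $\phi$ is analytic and $sn\ge h$, we have $N^nF=\Pi_h(z^{sn}\phi^nF)=0$. Also $\langle z^s\phi P,P\rangle=\langle NP,P\rangle$. The last display is therefore at least
\[
(1+c^2-2c\cos\omega)\|P\|^2\ge\|P\|^2\sin^2\omega .
\]

\emph{Sharpness.}
Apply Lemma~\ref{lem:limit} to $a(z)=1-2z^s\cos\omega+z^{2s}$. Since $sj<h$ exactly when $j<n$,
\[
Q(z)=\sum_{j<n}\frac{\sin((j+1)\omega)}{\sin\omega}\,z^{sj}.
\]
As above, $\langle z^sQ,Q\rangle=\|Q\|^2\cos\omega$. The gain therefore tends to $1/\sin^2\omega$. \qed

\section{Proof of Theorem~\ref{thm:r}}

We use the Fej\'er--Riesz theorem: a nonzero, nonnegative trigonometric polynomial of degree at most $k$ equals $|g|^2$ on the circle, for a polynomial $g$ of degree at most $k$ with no zeros in $|z|<1$. If the trigonometric polynomial is even, $g$ can be taken real.

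\subsection{Proof of part (i)}

Scale $P$ so that $\|P\|=1$. By the definition of $H$, $\|\Pi_HP\|^2\ge1/2$ and $H\le h$. Fix $b$ and $w$, and let
\[
\eta^2=\int|b+z^swU|^2|P|^2 .
\]
We must bound $\eta$ below by a multiple of $H^{-\gamma_r/2}$ that depends only on $r$. If $w=0$ then $\eta=1$, so assume $w\ne0$.

\emph{Step 1: reduction to scalar filters.}
Let $g$ be a Fej\'er--Riesz factor of $|w|^2$, so that $\deg g<r$, and put $\phi=wUb'/g$. This rational function has no poles in $|z|<1$. It is bounded by one on the circle away from the zeros of $g$, so any singularities on the circle are removable. Let $\chi=|g|^2-1$ on the circle and $\tau=\max|\chi|$. Pointwise on the circle,
\[
|b+z^swU|\ge|1+z^s\phi g|,\qquad |b+z^swU|\ge\bigl||g|-1\bigr| .
\]
The first inequality follows on multiplying by $b'$, and the second from $|wU|=|g|$. Hence
\begin{equation}\label{eq:two}
\|P+z^s\phi gP\|\le\eta,\qquad \|\chi P\|\le(1+\sqrt{1+\tau})\,\eta .
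\end{equation}
Put $\delta=1/(64r^3)$.

\emph{Step 2: the case $\tau\ge\delta$.}
Let $k=2r-2$. The function $z^{r-1}\chi$ is a polynomial of degree at most $k$. Reflecting its zeros out of the open disc gives, on the circle,
\[
|\chi|=c\prod_{i=1}^k|1-\lambda_iz|,\qquad|\lambda_i|\le1,\qquad c\ge2^{-k}\tau .
\]
Modulo $z^H$, the inverse of $1-\lambda_iz$ is $\sum_{j<H}\lambda_i^jz^j$, which is bounded by $H$ on the circle. So $\|\Pi_HF\|\le H\|\Pi_H((1-\lambda_iz)F)\|$ for every polynomial $F$. Applying this $k$ times gives
\[
\|\chi P\|\ge cH^{-k}\|\Pi_HP\|\ge2^{-1/2}(2H)^{-k}\tau .
\]
Since $\tau/(1+\sqrt{1+\tau})=\sqrt{1+\tau}-1$, \eqref{eq:two} yields
\begin{equation}\label{eq:case1}
\eta\ge2^{-1/2}\bigl(\sqrt{1+\delta}-1\bigr)(2H)^{-(2r-2)} .
\end{equation}

\emph{Step 3: the case $\tau<\delta$.}
Here $g$ is nearly constant, so $z^s\phi gP$ lags behind $P$ and cannot cancel it. To make this precise, note that $g$ has no zeros in the closed disc. The maximum principle for $1/g$ gives $|g_0|^2\ge1-\delta$, while $\sum_k|g_k|^2\le1+\delta$. By the Cauchy--Schwarz inequality,
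\begin{equation}\label{eq:flat}
\sum_{k\ge1}k|g_k|\le(2\delta r^3/3)^{1/2}\le1/8 .
\end{equation}

Because $s\ge1$ and $\phi$ is analytic and bounded by one,
\[
\|\Pi_n(z^s\phi gP)\|=\|\Pi_n(z^s\phi\,\Pi_{n-1}(gP))\|\le\|\Pi_{n-1}(gP)\|,\qquad n\ge1 .
\]
By \eqref{eq:two}, $\|\Pi_nP\|\le\|\Pi_{n-1}(gP)\|+\eta$. As $\|\Pi_nP\|\le1$, this implies
\[
\|\Pi_nP\|^2\le\|\Pi_{n-1}(gP)\|^2+2\eta .
\]
Let $W=\sum_{n=0}^{H-1}\Pi_n$, with $\Pi_0=0$. Summing over $n=1,\dots,H$ gives
\begin{equation}\label{eq:delay}
\langle WP,P\rangle+\tfrac12\le\langle W(gP),gP\rangle+2H\eta .
\end{equation}

The operator $W$ multiplies the coefficient of $z^j$ by $\max\{H-1-j,0\}$. Thus $\|W\|\le H$, and the commutator of $W$ with multiplication by $z^k$ has norm at most $k$. By \eqref{eq:flat}, $\|W(gP)-gWP\|\le1/8$. Also $\|gP\|\le2$, and $\|\chi P\|\le3\eta$ by \eqref{eq:two}. Therefore
\begin{align*}
\langle W(gP),gP\rangle&\le\re\langle gWP,gP\rangle+\tfrac14\\
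&=\langle WP,P\rangle+\re\langle WP,\chi P\rangle+\tfrac14
\ \le\ \langle WP,P\rangle+3H\eta+\tfrac14 .
\end{align*}
Substituting in \eqref{eq:delay} gives $\eta\ge1/(20H)$. Together with \eqref{eq:case1}, this proves $G_h(s,r)\le C_rH^{\gamma_r}$.

\emph{Step 4: the half-life.}
Let $D=Kd$ and $n=\lceil\log(2D)/(1-\rho)\rceil$, so that $\rho^n\le1/(2D)$. The characteristic polynomial $x^D+c_1x^{D-1}+\dots+c_D$ of $\mathbf A^n$ then satisfies
\[
\sum_i|c_i|\le\Bigl(1+\frac1{2D}\Bigr)^D-1\le e^{1/2}-1<2^{-1/2}.
\]
The row $P_\ell$ is a fixed linear function of $\mathbf A^\ell$. By the Cayley--Hamilton theorem, $P_\ell=-\sum_ic_iP_{\ell-in}$ for $Dn\le\ell<h$. The triangle inequality gives $\|P-\Pi_{Dn}P\|\le2^{-1/2}\|P\|$. Hence $H\le Dn$. \qed

\subsection{Auxiliary lemmas}

The first lemma constructs a smooth response that ends at horizon $h$. The second constructs a filter that nearly annihilates smooth responses.

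\begin{lemma}\label{lem:cycle}
For $m\ge0$ and $h\ge1$, let $\omega=\pi/(h+m)$ and define the real polynomials
\[
a_{m,h}(z)=\prod_{k=0}^m\bigl(1-e^{\mathrm i(2k-m)\omega}z\bigr),\qquad Q=\Pi_h(1/a_{m,h}).
\]
Then $a_{m,h}Q=1\pm z^{h+m}$. There are $c,c'>0$, depending only on $m$, such that for $h\ge4m$:

\textup{(a)} $Q_j\ge c\,(j+1)^m$ for $0\le j\le h/4$;

\textup{(b)} every coefficient of $(1-z)^mQ$ is at most $c'$ in absolute value.
\end{lemma}

\begin{proof}
The generating function of the Gaussian binomial coefficients is
\[
\prod_{k=0}^m(1-x\xi^k)^{-1}=\sum_{j\ge0}x^j\prod_{k=1}^m\frac{1-\xi^{j+k}}{1-\xi^k}.
\]
Take $\xi=e^{2\mathrm i\omega}$ and $x=e^{-\mathrm im\omega}z$. The $j$th coefficient of $1/a_{m,h}$ is then
\[
f(j)=\prod_{k=1}^m\frac{\sin((j+k)\omega)}{\sin(k\omega)} .
\]
The function $f$ vanishes at $-m,\dots,-1$ and at $h,\dots,h+m-1$, and $f(h-1)=1$. So $a_{m,h}Q\equiv1$ modulo $z^{h+m}$. This product has degree $h+m$ and leading coefficient $\pm1$, which proves the identity.

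Let $h\ge4m$. For $j\le h/4$, all the angles in $f(j)$ lie in $(0,\pi/2]$, where $2x/\pi\le\sin x\le x$. Hence $f(j)\ge(2/\pi)^m\binom{j+m}{m}$, which gives (a).

Because of the zeros of $f$, the coefficients of $(1-z)^mQ$ are the $m$th backward differences of $f$ at $j=0,\dots,h+m-1$. They are bounded by $\sup|f^{(m)}|$. By the product rule,
\[
\sup|f^{(m)}|\le\frac{(m\omega)^m}{\prod_{k=1}^m\sin(k\omega)}\le\frac{(m\pi/2)^m}{m!},
\]
which gives (b).
\end{proof}

\begin{lemma}\label{lem:phase}
Let $r,s\ge1$, $m=\gamma_r/2$, and $d\ge sm+1$. Write $F^*(z)=z^dF(1/z)$. There are real polynomials $a_0$ and $w_0$, with $\deg a_0\le d$, $a_0(0)=1$, $a_0\ne0$ on $|z|\le1$, and $\deg w_0<r$, such that for some constant $C$
\[
\bigl|1-z^sw_0\,a_0^*/a_0\bigr|\le C\,|1-z|^m\qquad\text{on }|z|=1 .
\]
\end{lemma}

\begin{proof}
If $r=1$, take $a_0=w_0=1$ and use $|1-z^{s+d}|\le(s+d)|1-z|$.

Let $r\ge2$, so that $m=2r-2$, and define
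\[
F(z)=z^{-s}\bigl(1-(1-z)^m\bigr)^s .
\]
This is a polynomial of degree $s(m-1)<d$, and $(1-z)^m$ divides $1-z^sF$. Hence there is $c_0>0$ such that, on the circle,
\begin{equation}\label{eq:F}
|1-z^sF|\le c_0|1-z|^m,\qquad\bigl||F|^2-1\bigr|\le c_0|1-z|^m .
\end{equation}
Since $|1-z|^m=(2-z-z^{-1})^{r-1}$, the Fej\'er--Riesz theorem gives a real polynomial $w_0$ of degree $r-1$, with no zeros in $|z|\le1$, such that
\[
|w_0|^2=1+2c_0|1-z|^m\ \text{ on the circle},\qquad w_0(1)=1 .
\]

Put $\tilde a=w_0+F^*$. On the circle, \eqref{eq:F} gives $|F^*/w_0|<1$ except at $z=1$, where $F^*/w_0=1$. Also $F^*(0)=0$, so $|F^*/w_0|<1$ inside the disc by the maximum principle. Thus $\tilde a$ has no zeros in $|z|\le1$.

Let $a_0=\tilde a/\tilde a(0)$. Then $a_0^*/a_0=(F+w_0^*)/(w_0+F^*)$, and on the circle
\[
\Bigl|w_0\frac{a_0^*}{a_0}-F\Bigr|
=\frac{|w_0w_0^*-FF^*|}{|\tilde a|}
=\frac{|w_0|^2-|F|^2}{|\tilde a|}
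\le\frac{3c_0}{\min|\tilde a|}\,|1-z|^m .
\]
Combining this with the first bound in \eqref{eq:F} completes the proof.
\end{proof}

\subsection{Proof of part (ii)}

Let $\Lambda=\min\{h,1/(1-\rho)\}$ and $m=\gamma_r/2$. The upper bound follows from part (i). For the lower bound, take $a_0$ and $w_0$ from Lemma~\ref{lem:phase}. They do not depend on $h$ or $\rho$, and neither do the constants $C_i$ below.

Since $G_h(s,r)\ge1$, we may assume that $\Lambda$ exceeds any fixed constant. In particular, we may assume that $h\ge4m$, that $\rho\ge1/2$, and that the reciprocal zeros of $a_0$ have modulus at most $\rho$. Let $u_t$ be i.i.d.\ $N(0,I_K)$ and
\[
A(z)=\operatorname{diag}\bigl(a_{m,h}(\rho z),\ a_0(z),\ 1,\dots,1\bigr).
\]
As $m+1\le d$, this is a VAR($d$), and its roots have modulus at most $\rho$. Here $P(z)=(Q(\rho z),0,\dots,0)$, with $Q$ from Lemma~\ref{lem:cycle}.

Take $b=\nu'=(0,1,0,\dots,0)$ and $w=-w_0b$ in \eqref{eq:rep}. By Lemma~\ref{lem:phase},
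\[
\nu'\VG{p,q}\nu\le C_1\|(1-z)^mQ(\rho z)\|^2 .
\]
On the circle, $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2\ge|1-z|^2/2$. By Lemma~\ref{lem:cycle}(b),
\[
\nu'\VG{p,q}\nu\le2^mC_1\|(1-\rho z)^mQ(\rho z)\|^2\le C_2\sum_{j<h+m}\rho^{2j}\le2C_2\Lambda .
\]
For $j\le\Lambda/4$ we have $\rho^{2j}\ge\rho^{1/(2(1-\rho))}\ge1/2$. By Lemma~\ref{lem:cycle}(a),
\[
\nu'\VL\nu\ge\frac{c^2}{2}\sum_{0\le j\le\Lambda/4}(j+1)^{2m}\ge\Lambda^{2m+1}/C_3 .
\]
The ratio of the two variances is at least a constant times $\Lambda^{2m}=\Lambda^{\gamma_r}$. \qed

\section{Proofs of Theorem~\ref{thm:all} and Proposition~\ref{prop:R2}}

\subsection{Proof of Theorem~\ref{thm:all}}

\emph{(i)} Let $g$ be a Fej\'er--Riesz factor of $|P|^2$, and let $f=1+z^swUb'$. Then $f$ is analytic, $f(0)=1$, and $|b+z^swU|\ge|f|$ on the circle. So the integral in \eqref{eq:rep} is at least $\|fg\|^2\ge|g(0)|^2$. Write $g=g(0)\prod_{i=1}^{h-1}(1-\lambda_iz)$ with $|\lambda_i|\le1$. Then
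\[
\|P\|^2=\|g\|^2\le|g(0)|^2\sum_j\binom{h-1}{j}^2=|g(0)|^2\binom{2h-2}{h-1},
\]
which proves the bound.

For sharpness, fix $\lambda\in(0,1)$ and let $Q=(1+\lambda z)^{h-1}$. For $r\ge h$ let $B_r=\Pi_{r+1}(1/Q)$. As $r\to\infty$, $B_r\to1/Q$ uniformly on the closed disc. Thus $\|B_rQ\|\to1$, and for large $r$ the polynomial $B_r$ has no zeros in $|z|\le1$. For such $r$ put
\[
a(z)=B_r(z)+z^{h+r}B_r(1/z).
\]
The ratio of the second term to the first is analytic on the closed disc, vanishes at zero, and has modulus one on the circle. So $a$ has no zeros in $|z|<1$. Since $a(z)=z^{h+r}a(1/z)$, all its zeros lie on the circle. Also $a\equiv1/Q$ modulo $z^h$, so $\Pi_h(1/a)=Q$.

Apply Lemma~\ref{lem:limit} with $s=1$ and $1+zw=B_r$. The limiting gain is at least $\|Q\|^2/\|B_rQ\|^2$. Let $r\to\infty$ and then $\lambda\uparrow1$.

\emph{(ii)} Let $K=1$. The function $(1+z^swU)P$ is analytic with constant term one, so $\VG{p,q}\ge1$. The polynomial $A$ is a product of $d$ factors $1-\lambda_iz$ with $|\lambda_i|<1$. Hence $|P_\ell|\le\binom{\ell+d-1}{d-1}\le(\ell+1)^{d-1}$, and $\VL\le h^{2d-1}$.

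For the converse, apply Lemma~\ref{lem:limit} to $a=a_{d-1,h}$, with $s=1$, $r=d$, and $1+zw=a$. By Lemma~\ref{lem:cycle}, the limiting GMM variance is at most $\|1\pm z^{h+d-1}\|^2=2$. The limiting LALP variance is $\|Q\|^2$. This is at least $c_dh^{2d-1}$, by Lemma~\ref{lem:cycle}(a) when $h\ge4(d-1)$ and by $\|Q\|\ge1$ otherwise. \qed

\subsection{Proof of Proposition~\ref{prop:R2}}

\emph{(i)} Let $\psi=1/A$, so that $P=\Pi_h\psi$ and $\|P\|^2/\|\psi\|^2=1-R_h^2$. The inner product $\langle z^swUP,\psi\rangle$ is the covariance of $y_t$ with a finite linear combination of $v_{t-s},v_{t-s-1},\dots$. It is zero by \eqref{eq:back}. Hence, for every $w$,
\[
\|P\|^2=\langle(1+z^swU)P,\psi\rangle\le\|(1+z^swU)P\|\,\|\psi\| .
\]
Squaring gives $\VG{p,q}\ge\|P\|^4/\|\psi\|^2=(1-R_h^2)\VL$.

\emph{(ii)} Here $U$ is diagonal with second entry $z^d$. For $w=(w_1,w_2)$, we have $|b+z^swU|^2=w_1^2+|1+w_2z^p|^2$. The minimum in \eqref{eq:rep} is $\|P\|^2(1-c_h^2)$, where $c_h=\langle z^pP,P\rangle/\|P\|^2$. As $h\to\infty$, $P\to(1/a,0)$ in $L^2$, so $c_h\to\operatorname{Corr}(y_{1,t},y_{1,t-p})$. \qed

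\section{Proof of Proposition~\ref{prop:bias}}

Write $y_t^{(T)}=y_t+T^{-1/2}\tilde y_t$, where $\tilde y_t=A(L)^{-1}\Sigma^{1/2}\Theta(L)\eps_t$ does not depend on $T$. Iterating the VAR gives
\[
y^{(T)}_{1,t+h}=(\beta_h',\eta_{h,p}')Y^{(T)}_{t,p}+e_{t,h}+T^{-1/2}\tilde e_t,\qquad
\tilde e_t=P(L)\Theta(L)\eps_{t+h}.
\]
The error $e_{t,h}$ is independent of $\tilde y_t,\tilde y_{t-1},\dots$. By \eqref{eq:mart}, the martingale central limit theorem, and the ergodic theorem,
\[
T^{-1/2}\sum_tY^{(T)}_{t,q}\bigl(e_{t,h}+T^{-1/2}\tilde e_t\bigr)\xrightarrow{d}N\bigl(\E[Y_{t,q}\tilde e_t],\ \Omega_{q,h}\bigr).
\]
Sample second moments converge to those of $y_t$, so the first-step OLS coefficients are $\sqrt T$-consistent. The estimated scores therefore differ from $Y_{t,q}e_{t,h}$ by $O_p(T^{-1/2})$ in sample root mean square. By the Cauchy--Schwarz inequality, the sample autocovariances differ by $O_p(T^{-1/2})$ uniformly in the lag. The bandwidth is $o(T^{1/2})$, so the two kernel estimators differ by $o_p(1)$. The one based on $Y_{t,q}e_{t,h}$ is consistent for $\Omega_{q,h}$, since this process has all moments and is geometrically near-epoch dependent on an i.i.d.\ sequence (de Jong and Davidson, 2000, Theorem 2.1).

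Normalize $|b|=1$. Let $w$ attain the minimum in \eqref{eq:rep}, and put $X=z^swU=\sum_{k\ge s}X_kz^k$. By Step 2 of Appendix~\ref{app:rep}, the optimal instrument is $x_t=(b+X(L))\eps_t$. The closed form of the linear GMM estimator $\hat\beta_h$ now gives
\[
\sqrt T\,\nu'(\hat\beta_h-\beta_h)\xrightarrow{d}N\bigl(\E[x_t\tilde e_t],\ \nu'\VG{p,q}\nu\bigr),
\]
and the variance estimator is consistent. The first part of the mean is the shift in the target:
\[
\E[b\eps_t\,\tilde e_t]=\sum_{\ell<h}P_\ell\Theta_{h-\ell}b'=\sqrt T\,\nu'(\beta_{h,T}-\beta_h).
\]
The remaining part is the asymptotic bias. With $\Xi(z)=z^hP(1/z)'X(z)=\sum_{j>s}\Xi_jz^j$, it equals
\[
\sum_{\ell<h}\sum_{k\ge s}P_\ell\Theta_{h-\ell+k}X_k'=\sum_{j>s}\operatorname{tr}(\Theta_j\Xi_j').
\]
By the Cauchy--Schwarz inequality, the supremum of its absolute value is $M(\sum_j\|\Xi_j\|_F^2)^{1/2}$. This is approached by taking $\Theta$ proportional to a long truncation of $\Xi$.

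At the minimum in \eqref{eq:rep}, $b+X$ is orthogonal to $X$ under the weight $|P|^2$. Hence
\[
\sum_j\|\Xi_j\|_F^2=\int|X|^2|P|^2=\nu'\VL\nu-\nu'\VG{p,q}\nu .
\]
Dividing the bias by $(\nu'\VG{p,q}\nu)^{1/2}$ and maximizing over $\nu$ gives $M\sqrt{G_h(s,r)-1}$. The last claim follows from Theorem~\ref{thm:one}, whose extremal models can be taken Gaussian. \qed

\end{document}
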